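\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\title{Fluctuations of the Largest Error in Estimating a Rank-One Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-one term is added to an $N\times m$ matrix of independent copies of a variable $\Xi$ with mean zero and variance one, and $N/m\to c\in(0,\infty)$. Vianna proved that if $x^4\Pr\{|\Xi|>x\}\to0$, then the scaled error of the leading left singular vector, maximized over all sizes of the added term, converges to $c\vee\sqrt c$. We determine the fluctuations of this maximum under the same condition, for deterministic directions. For $c<1$ and for square matrices, their exact order is $m^{-1/3}$. The limit is the supremum of an explicit expression in the Airy--Green function. It has no atoms, and it is positive for square matrices. For $c>1$, the rate $m^{-1/2}$ holds for all directions if and only if the fourth moment is finite. For standard Gaussian noise we also treat arbitrary estimators of the direction. Some estimator keeps the squared norm of the signal lost by projection below $t_m$, with probability tending to one uniformly over rank-one signals, if and only if $t_m-N\gg m^{1/2}$ and $t_m-\sqrt{Nm}\gg m^{2/3}$.
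\end{abstract}

\noindent\textbf{Keywords:} random matrices; singular vectors; rates of convergence; Airy process; minimax lower bounds.

\medskip
\noindent\textbf{Mathematics Subject Classification 2020:} 60B20; 62H25; 62C20.

\section{Introduction}

Projecting a noisy rank-one matrix onto its leading singular vector loses part of the signal. The size of the signal is usually unknown, so a useful bound on this loss must cover every size. Vianna \cite[Theorem~3.1]{Vianna} proved that the largest loss over all sizes, suitably scaled, converges to $c\vee\sqrt c$, where $c$ is the limiting ratio of rows to columns. He also showed that a fourth-order tail condition is exactly what is needed for this to hold for all deterministic directions. For Gaussian noise he deduced a bound with a factor $1+\varepsilon$, for each fixed $\varepsilon>0$. These results give no rate. We ask how accurate the limit is and how fast $\varepsilon$ may tend to zero.

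Earlier fluctuation results concern a prescribed size. Above the critical size $c^{1/4}$, the limiting overlap with the true direction is given in \cite{BGN}, and its fluctuations in \cite{BDW}. Near the critical size, the largest eigenvalue of real spiked models is described in \cite{BV} and by Bykhovskaya, Gorin and Sodin \cite{BGS}, who introduced the Airy--Green function. Bao and Wang \cite[Theorems~2 and~4]{BW} found a nondegenerate law for critical overlaps in the deformed Gaussian unitary ensemble. Bao, Wang and Zhu \cite{BWZ} describe critical overlaps through the Airy--Green function. These results do not determine the supremum over all sizes. The difficulty is greatest for square matrices, where every size above the critical one has the same limiting error. For arbitrary estimators, the minimax bounds in \cite{CZ} give the order of the error up to constants.

First, we find the limit law of the largest error under Vianna's tail condition. For wide and square matrices it is a supremum over the critical window, on the scale $m^{-1/3}$, and no deterministic correction improves this rate. Next, we show that this term disappears when the number of rows exceeds the number of columns by much more than $m^{2/3}$. For $c>1$ the rate is $m^{-1/2}$, but having it for all directions requires a finite fourth moment. Finally, for Gaussian noise and comparable dimensions, we characterize all bounds that can replace Vianna's, and we prove that no other estimator admits further ones. The proofs rest on a weighted resolvent estimate that covers all distances from the spectral edge without a logarithmic loss, an analysis of the limiting supremum, and a rotation argument for the posterior distribution. Borrowed techniques are credited where they are used.

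\section{Preliminaries}

\subsection{Matrix model and the error}

Let $N=N_m$ satisfy $\gamma:=N/m\to c\in(0,\infty)$. Let $Z$ be an $N\times m$ matrix of independent copies of a real variable $\Xi$ with $\E\Xi=0$ and $\E\Xi^2=1$. The tail condition is
\begin{equation}\label{eq:tail}
 \lim_{x\to\infty}x^4\Pr\{|\Xi|>x\}=0.
\end{equation}
For deterministic unit vectors $u\in\R^N$ and $v\in\R^m$, put $X:=Z/\sqrt m$ and $A(\theta):=X+\theta uv^\top$. Write $\sigma_j$ for the $j$-th largest singular value, and let $\hat u(\theta)$ be a leading left singular vector of $A(\theta)$, selected measurably as in \cite{Vianna}. Define
\[
 \cL(\theta):=\theta^2\bigl[1-(u^\top\hat u(\theta))^2\bigr],\qquad
 \cL^*:=\sup_{\theta\geq0}\cL(\theta),\qquad
 Q:=\|Xv\|^2-(u^\top Xv)^2 .
\]

\subsection{The limit law}

Let $\fa_1>\fa_2>\cdots$ be the Airy$_1$ point process. Almost surely, $\fa_j\sim-(3\pi j/2)^{2/3}$ \cite{Virag}. Let $\xi_1,\xi_2,\ldots$ be independent standard normal variables, independent of this process. The Airy--Green function of \cite{BGS}, with its additive constant fixed by its behavior at $+\infty$, is
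\begin{equation}\label{eq:airy-green}
 \cG(w):=\lim_{T\to\infty}\Bigl\{\sum_{j\geq1}\xi_j^2\Bigl(\frac1{w-\fa_j}-\frac1{T-\fa_j}\Bigr)-\sqrt T\Bigr\}.
\end{equation}
Lemma~\ref{lem:edge} includes a proof that this limit exists almost surely and that $\cG(w)+\sqrt w\to0$ as $w\to\infty$. Thus $\cG$ decreases from $+\infty$ to $-\infty$ on $(\fa_1,\infty)$. Put
\[
 h_c(w):=c^{1/6}(1+\sqrt c)^{2/3}\Bigl\{-\cG(w)+\frac1{(1+\sqrt c)\,\cG'(w)}\Bigr\},
 \qquad
 \Lambda_c:=\sup_{w>\fa_1}h_c(w).
\]

\subsection{The resolvent and results used}

Let
\[
 H:=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\quad G(z):=(z-H)^{-1},\quad
 \lambda:=1+\sqrt\gamma,\quad \eta_0:=\tfrac12\lambda^{1/3}\gamma^{-1/6}m^{-2/3}.
\]
Vectors in $\R^N$ and $\R^m$ are identified with vectors supported on the two blocks of $\R^{N+m}$. The index $i$ runs over the first block, $j$ over the second, and $a,b$ over both. We write $G_{xy}:=x^\top Gy$ and $\eta:=\im z$. For real $x$ and $\eta>0$,
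\begin{equation}\label{eq:ward}
 \|Gx\|^2=|\im G_{xx}|/\eta,\qquad \|G\|_{\mathrm F}^2=|\im\tr G|/\eta .
\end{equation}

Let $g_1,g_2$ be the solutions of $1/g_1=z-g_2$ and $1/g_2=z-\gamma g_1$ that are analytic off $[-\lambda,\lambda]$ and vanish at infinity. They are the Cauchy transforms of the symmetrized Marchenko--Pastur laws. Put $\Pi:=\operatorname{diag}(g_1I_N,g_2I_m)$. Each real $z>\lambda$ determines $\vartheta>\gamma^{1/4}$ with
\begin{equation}\label{eq:param}
 z^2=\frac{(1+\vartheta^2)(\gamma+\vartheta^2)}{\vartheta^2},\qquad
 zg_1=1+\vartheta^{-2},\qquad zg_2=1+\gamma\vartheta^{-2}.
\end{equation}
Since $z^2-\lambda^2=(\vartheta^2-\sqrt\gamma)^2/\vartheta^2$, at complex $z=\lambda+\eta_0w$ near $\lambda$ we have
\begin{equation}\label{eq:g-edge}
 (g_1,g_2)=(\gamma^{-1/2},1)-\lambda^{-1/3}(\gamma^{-5/6},\gamma^{1/6})\,m^{-1/3}\sqrt w+O(\eta_0|w|).
\end{equation}
Let $\Gamma$ be the path consisting of the segments from $\lambda+\mathrm i\eta_0$ to $\lambda+\mathrm i$ and from $\lambda+\mathrm i$ to $\mathrm i$. On $\Gamma$,
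\begin{equation}\label{eq:g-gamma}
 |g_k|\asymp1,\qquad -\im g_k\asymp\sqrt\eta\qquad(k=1,2).
\end{equation}

We write $A\prec B$ if $A\leq m^{o(1)}B$ for a deterministic $o(1)$, and we put $q:=m^{-1/10}$. A sequence of laws indexed by $m$ is called \emph{truncated} if its members have mean zero, variance one, support in $[-2m^{2/5},2m^{2/5}]$, third absolute moment $O(1)$, and fourth moment $O(\log m)$.

\begin{lemma}[Known results]\label{lem:known}
\emph{(a)} Under \eqref{eq:tail}, $(\sigma_1(X)-\lambda)/\eta_0\Rightarrow\fa_1$. For Gaussian entries, $((\sigma_k(X)-\lambda)/\eta_0)_{k\leq n}\Rightarrow(\fa_k)_{k\leq n}$ for each $n$.

\emph{(b)} Suppose that the entries of $\sqrt mX$ are independent with a common truncated law. There is a constant $\eta_1>0$ such that, for large $m$, the following hold on an event $\Omega$ of probability at least $1-m^{-100}$. The norm of $H$ is bounded by a constant. Unit eigenvectors of $H$ with eigenvalues within $\eta_1$ of $\lambda$ have coordinates $\prec m^{-1/2}$ in absolute value. For $z\in\Gamma$ with $\eta\leq\eta_1$,
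\[
 \max_{a,b}|G_{ab}-\Pi_{ab}|\prec q,\qquad |\tr(G-\Pi)|\prec1/\eta .
\]
\end{lemma}

Part (a) is \cite[Theorem~2.7 and Remarks~2.8--2.9]{DY}; see also \cite{RRV}. Part (b) collects the local law, the delocalization bound, and the improved averaged law for large support from \cite[Section~3.2]{DY}, with identity population matrix. The spectral parameter there is $z^2$, and the blocks of the resolvent there differ from ours by the factors $-z$, $-1$ and $-1/z$.

On $\Omega$, the spectral decomposition gives $\|Ge_a\|^2\prec1+m^{-1}\|G\|_{\mathrm F}^2$. Combining this with \eqref{eq:ward}, \eqref{eq:g-gamma}, and $\|G\|\leq1/\eta$ for $\eta\geq\eta_1$, we obtain on all of $\Gamma$
\begin{equation}\label{eq:omega}
 \max_{a,b}|G_{ab}|\leq C,\qquad \max_a\|Ge_a\|\prec\eta^{-1/4}.
\end{equation}

\section{Main results}

The first theorem concerns the leading singular vector under general noise. The result for arbitrary estimators is Theorem~\ref{thm:gaussian}.

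\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:tail} holds, and let $u,v$ be any deterministic sequences of unit vectors.
\begin{enumerate}
\item[(i)] If $c<1$, then $m^{1/3}(\cL^*-\sqrt\gamma)\Rightarrow\Lambda_c$.
\item[(ii)] If $c=1$ and $(N-m)/m^{2/3}\to\tau\in[-\infty,\infty]$, then
\[
 m^{1/3}\bigl(\cL^*-\gamma\vee\sqrt\gamma\bigr)\Rightarrow(\Lambda_1-\tau_+/2)_+ .
\]
\item[(iii)] If $c>1$, then $\cL^*=Q+o_{\Pr}(m^{-2/3})$. If also $\E\Xi^4<\infty$ and $\sum_jv_j^4\to\beta$, then
\[
 \sqrt m\,(\cL^*-\gamma)\Rightarrow\mathcal N\bigl(0,\;c\,[2+(\E\Xi^4-3)\beta]\bigr).
\]
If instead $\E\Xi^4=\infty$ and $v=e_1$, then $\sqrt m\,|\cL^*-b_m|\xrightarrow{\Pr}\infty$ for every deterministic sequence $b_m$.
\end{enumerate}
For $0<c\leq1$, the variable $\Lambda_c$ is finite, has no atoms, and exceeds every constant with positive probability. Moreover, $\Lambda_1>0$ almost surely.
\end{theorem}

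\begin{remark}
Suppose that $c<1$ or $N=m$. Since the limit has no atoms, $\Pr\{|\cL^*-b_m|\leq\delta_m\}\to0$ for all deterministic $b_m$ and $\delta_m=o(m^{-1/3})$. This lower bound holds for every noise law satisfying \eqref{eq:tail} and all deterministic directions. When $N=m$, the largest error exceeds its limit $1$ with probability tending to one.
\end{remark}

\begin{remark}
Condition \eqref{eq:tail} cannot be weakened, because without it even the first-order limit fails for some directions \cite[Theorem~3.1]{Vianna}. Thus the second-order result needs no stronger tail assumption than the first-order result when $c\leq1$, while the rate $m^{-1/2}$ for $c>1$ needs a strictly stronger one.
\end{remark}

\subsection{An exact formula for the error}

We index the size of the added term by the singular value that it produces. The computation is a form of the usual outlier equation; compare \cite{BGN}. For real $z>\sigma_1(X)$, define
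\[
 F:=G_{uv}+\sqrt{G_{uu}G_{vv}},\qquad
 \ell:=\frac1{F^2}+\frac{\sqrt{G_{uu}/G_{vv}}}{F'} .
\]

\begin{lemma}\label{lem:formula}
On $(\sigma_1(X),\infty)$ we have $F>0$ and $F'<0$, and $F$ tends to zero at infinity. If $\theta=1/F(z)$, then $\sigma_1(A(\theta))=z$ and $\cL(\theta)=\ell(z)$.
\end{lemma}

\begin{proof}
The matrix $G(z)$ is positive definite and tends to zero, so $F>0$ and $F\to0$. Put $r:=(G_{vv}/G_{uu})^{1/4}$ and $x:=ru+v/r$. Using $G'=-G^2$, we find
\[
 u^\top Gx=F/r,\qquad v^\top Gx=rF,\qquad \|Gx\|^2=-2F'.
\]
Hence $[z-H-\theta(uv^\top+vu^\top)]Gx=x-\theta Fx=0$, and $z$ is a singular value of $A(\theta)$. It is the largest one and is simple, since $\sigma_2(A(\theta))\leq\sigma_1(X)$. The first block of $Gx/\|Gx\|$ is $\pm\hat u(\theta)/\sqrt2$. Therefore $(u^\top\hat u(\theta))^2=-F^2/(r^2F')$, which gives the formula.
\end{proof}

Let $F_0$ and $\ell_0$ be the same expressions with $\Pi$ in place of $G$. By \eqref{eq:param},
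\begin{equation}\label{eq:l0}
 F_0=\frac1\vartheta,\qquad \ell_0=\gamma+\frac{\gamma(1-\gamma)}{\gamma+\vartheta^2}.
\end{equation}
This is the limiting error curve in \cite{Vianna}. It moves monotonically from $\sqrt\gamma$ to $\gamma$ as $z$ increases from $\lambda$ to infinity.

\subsection{Gaussian entries}

Let $\cV$ be the list of the four vectors $u$, $v$, $\mathbf 1_N/\sqrt N$ and $\mathbf 1_m/\sqrt m$. Let $D(z)$ be the $4\times4$ matrix $((G-\Pi)_{xy})_{x,y\in\cV}$, and let $|D|$ be its Frobenius norm. Fix $\epsilon:=1/100$, and put
\[
 \|D\|_\Gamma^2:=m^{2/3}\int_\Gamma|D(z)|^2\Bigl(\frac\eta{\eta_0}\Bigr)^{2\epsilon}\frac{|dz|}\eta,
 \qquad K:=m^{1/3+\epsilon}.
\]
Then $\|D\|_\Gamma\leq CK\sup_\Gamma|D|$. Our aim is to prove that $\|D\|_\Gamma=O_{\Pr}(1)$. The growing weight will then make all sizes beyond the critical window fluctuate by less than those inside it.

\begin{lemma}\label{lem:gauss}
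For Gaussian entries, $\E|D(z)|^2\leq Cm^{-1}\eta^{-1/2}$ on $\Gamma$. Consequently, $\E\|D\|_\Gamma^2\leq C$.
\end{lemma}

\begin{proof}
We adapt the loop-equation argument of \cite{BMP}. Let $\hat g_1$ and $\hat g_2$ be the averages of the diagonal entries of $G$ over the two blocks. From $(z-H)G=I$,
\[
 N(z\hat g_1-1)=\sum_{i,j}H_{ij}G_{ij}=m(z\hat g_2-1),
\]
so $\hat g_2=\gamma\hat g_1+(1-\gamma)/z$. Define
\[
 P(t):=1-zt+t\Bigl(\gamma t+\frac{1-\gamma}z\Bigr)=\gamma(t-g_1)(t-\tilde g),\qquad \tilde g:=\frac1{\gamma g_1}.
\]
Let $\partial_{ij}$ be the derivative in the entry $H_{ij}=H_{ji}$. Then $\partial_{ij}G_{ij}=G_{ii}G_{jj}+G_{ij}^2$ and $\partial_{ij}\hat g_1=(G^2)_{ij}/N$. Gaussian integration by parts in $\E[(z\hat g_1-1)\overline{P(\hat g_1)}]$ gives
\begin{equation}\label{eq:loop}
 \E|P(\hat g_1)|^2=-\frac1{Nm}\E\sum_{i,j}\Bigl[G_{ij}^2\overline{P(\hat g_1)}+\frac1NG_{ij}\overline{(G^2)_{ij}P'(\hat g_1)}\Bigr].
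\end{equation}

Put $\Delta:=|\hat g_1-g_1|$ and $J:=\Delta+\sqrt\eta$. We have $\im\hat g_1<0$, while \eqref{eq:g-edge} and \eqref{eq:g-gamma} give $\im\tilde g\asymp|\tilde g-g_1|\asymp\sqrt\eta$. Hence $|\hat g_1-\tilde g|\asymp J$, so $|P(\hat g_1)|\asymp\Delta J$ and $|P'(\hat g_1)|\leq CJ$. Also, $\|G\|_{\mathrm F}^2\leq CmJ/\eta$ and $\|G^2\|_{\mathrm F}\leq\|G\|_{\mathrm F}/\eta$. Thus \eqref{eq:loop} yields
\[
 \E[\Delta^2J^2]\leq\frac C{m\eta}\E[\Delta J^2]+\frac C{(m\eta)^2}\E J^2 .
\]
By Young's inequality, $\E[\Delta^2J^2]\leq C(m\eta)^{-2}\E J^2$. Since $J$ is an increasing function of $\Delta$, we have $\E[\Delta^2J^2]\geq\E\Delta^2\,\E J^2$. Therefore $\E\Delta^2\leq C(m\eta)^{-2}$.

Given the singular values, $X$ is invariant under rotations on either side. The second-moment formulas for a Haar orthogonal matrix show that $G_{xy}$ has conditional mean $x^\top\operatorname{diag}(\hat g_1I_N,\hat g_2I_m)y$ and conditional variance at most $Cm^{-2}\|G\|_{\mathrm F}^2\leq CJ/(m\eta)$. Since $1/(m\eta)\leq C\sqrt\eta$ on $\Gamma$, the first claim follows. Integrating it gives the second.
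\end{proof}

\subsection{From Gaussian entries to general entries}

\begin{lemma}\label{lem:apriori}
The following statements are deterministic.

\emph{(a)} If $\|D\|_\Gamma\leq R$, then $\|Gx\|\leq C_R\eta^{-1/4}$ on $\Gamma$ for $x\in\cV$.

\emph{(b)} Suppose that $x,y$ are real unit vectors and that $\|Gx\|$, $\|Gy\|$ and $\max_a\|Ge_a\|$ are $\prec\eta^{-1/4}$ on $\Gamma$. Then $\sup_\Gamma|G_{xy}|\prec1$, and the vector with coordinates $p_a:=\sup_\Gamma|G_{xa}|$ satisfies $\|p\|_2\prec m^{1/6}$ and $\|p\|_3\prec1$.
\end{lemma}

\begin{proof}
For (a), we may assume that $\eta\leq1/2$. Some $\eta'\in[\eta,2\eta]$ satisfies $|D(\lambda+\mathrm i\eta')|\leq CRm^{-1/3}\leq C_R\sqrt\eta$. Now use \eqref{eq:ward} and $\|G(\lambda+\mathrm i\eta)x\|\leq2\|G(\lambda+\mathrm i\eta')x\|$.

For (b), the Cauchy--Schwarz inequality gives $|x^\top G^2y|\prec\eta^{-1/2}$ and $\|G^2x\|_\infty\prec\eta^{-1/2}$. Also $\|G^2x\|_2\prec\eta^{-5/4}$, so $\|G^2x\|_3\prec\eta^{-1}$ by interpolation. Integrate $G'=-G^2$ along $\Gamma$, starting from $\|G(\mathrm i)\|\leq1$, and apply Minkowski's inequality.
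\end{proof}

Fix $t_1,\ldots,t_n\geq1$, and write $\mathsf D:=(m^{1/3}D(\lambda+\mathrm it_k\eta_0))_{k\leq n}$. Let $\phi$ be a smooth bounded function with bounded derivatives, and let $\chi$ be a smooth function vanishing on $[R^2,\infty)$. Put $\Phi(X):=\chi(\|D\|_\Gamma^2)\phi(\mathsf D)$.

\begin{lemma}\label{lem:compare}
For any two truncated laws of the entries of $\sqrt mX$, the corresponding values of $\E\Phi(X)$ differ by $o(1)$.
\end{lemma}

\begin{proof}
Following \cite{KY}, give the entries the mixture of the two laws with weights $\alpha$ and $1-\alpha$. By the mean value theorem it suffices to bound $\frac d{d\alpha}\E\Phi$ at some $\alpha=\alpha_m$. The mixture is truncated, so Lemma~\ref{lem:known}(b) applies.

The derivative is the sum over $(i,j)$ of the difference between the values of $\E\Phi$ obtained by drawing entry $(i,j)$ from each of the two laws. Let $M_{ij}$ be the supremum of $|\partial_{ij}^4\Phi|$ as that entry ranges over $[-2q,2q]$. It is independent of the entry. Expand $\Phi$ to third order at the value zero. The terms of order at most two cancel. Moving the third derivative back to the actual value of the entry costs at most $m^{-1/2}\E M_{ij}$. Hence
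\begin{equation}\label{eq:taylor}
 \Bigl|\frac d{d\alpha}\E\Phi\Bigr|\leq Cm^{-3/2}\,\E\Bigl|\sum_{i,j}\partial_{ij}^3\Phi\Bigr|+Cm^{-2}\log m\;\E\sum_{i,j}M_{ij}.
\end{equation}
Both sums are always $O(m^{20})$, so we may work on $\Omega$.

Call a matrix a \emph{neighbor} if it is obtained from $X$ by replacing one entry $(i,j)$ by a number in $[-2q,2q]$. Its resolvent satisfies
\begin{equation}\label{eq:neighbor}
 \widetilde G=G+tG(e_ie_j^\top+e_je_i^\top)\widetilde G,\qquad|t|\leq4q .
\end{equation}
This identity transfers the first bound in \eqref{eq:omega} to $\widetilde G$, and then the second. If no neighbor has $\|\widetilde D\|_\Gamma\leq R$, both sums in \eqref{eq:taylor} vanish. Otherwise, Lemma~\ref{lem:apriori} gives $\|\widetilde Gx\|\prec\eta^{-1/4}$ and $|\widetilde G_{xa}|\prec1$ for one neighbor and all $x\in\cV$. Then \eqref{eq:neighbor} gives $\|Gx\|\prec\eta^{-1/4}$. Put $p_a:=\max_{x\in\cV}\sup_\Gamma|G_{xa}|$. By Lemma~\ref{lem:apriori}(b), $|G_{xy}|\prec1$ for $x,y\in\cV$, and
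\[
 \|p\|_1\prec m^{2/3},\qquad\|p\|_2\prec m^{1/6},\qquad\|p\|_r\prec1\quad(r\geq3).
\]

Put $\pi_{ij}:=p_i^2+p_j^2$. Every neighbor at $(i,j)$ satisfies $|\widetilde G_{xi}|\leq C(p_i+qp_j)$, and likewise with $i,j$ exchanged. Therefore
\[
 |\partial_{ij}\widetilde D|\leq C(p_ip_j+q\pi_{ij}),\qquad|\partial_{ij}^k\widetilde D|\leq C\pi_{ij}\quad(1\leq k\leq4).
\]
As a function of $D$ in the supremum norm on $\Gamma$, $\Phi$ has $k$-th derivative bounded by $CK^k$ for $k\leq4$. The chain rule gives
\[
 M_{ij}\leq C\bigl\{K\pi_{ij}+K^2\pi_{ij}^2+K^4(p_ip_j+q\pi_{ij})^4\bigr\}.
\]
Summing, we obtain
\[
 \sum_{i,j}M_{ij}\prec Km^{4/3}+K^2m+K^4+K^4q^4m\prec m^{29/15+4\epsilon}.
\]

At $X$ itself, $|\partial_{ij}D|\leq Cp_ip_j$. The chain rule now gives
\[
 \Bigl|\sum_{i,j}\partial_{ij}^3\Phi\Bigr|\leq CK\sup_\Gamma\Bigl|\sum_{i,j}\partial_{ij}^3D\Bigr|+CK^2\|p\|_3^3\|p\|_1+CK^3\|p\|_3^6 .
\]
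The last two terms are $\prec m^{4/3+2\epsilon}$. For the first, observe that
\[
 \partial_{ij}^3G_{xy}=6G_{ii}G_{jj}(G_{xi}G_{jy}+G_{xj}G_{iy})+O(|G_{ij}|\pi_{ij}).
\]
The remainders sum to $\prec m^{1/3}m^{1/2}m^{1/6}=m$. The sum of each main term factors, and we use isotropic resummation, as in \cite{CES}. For $\eta\leq\eta_1$,
\[
 \Bigl|\sum_iG_{xi}G_{ii}\Bigr|\leq|g_1|\,|x^\top G\mathbf 1_N|+\|p\|_1\max_i|G_{ii}-g_1|\prec m^{1/2}+m^{2/3}q\prec m^{17/30}.
\]
For $\eta\geq\eta_1$, the same sum is $O(m^{1/2})$. Sums over $j$ are treated identically. Hence $|\sum_{i,j}\partial_{ij}^3\Phi|\prec Km^{17/15}$. The right side of \eqref{eq:taylor} is therefore $\prec m^{-1/30+\epsilon}+m^{-1/15+4\epsilon}$, which tends to zero.
\end{proof}

\begin{lemma}\label{lem:general}
Under \eqref{eq:tail}, $\|D\|_\Gamma=O_{\Pr}(1)$, and $\E\phi(\mathsf D)$ differs by $o(1)$ from its value for Gaussian entries.
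\end{lemma}

\begin{proof}
We separate the large entries as in \cite{LY,DY}. Write
\[
 Z_{ij}=\Xi^{\mathrm s}_{ij}+\iota_{ij}(\Xi^{\mathrm l}_{ij}-\Xi^{\mathrm s}_{ij}),
\]
where all variables on the right are independent. Here $\Xi^{\mathrm s}$ and $\Xi^{\mathrm l}$ have the laws of $\Xi$ conditioned on $|\Xi|\leq m^{2/5}$ and on $|\Xi|>m^{2/5}$, and $\iota$ is a Bernoulli variable with the probability of the latter event. If that probability is zero, the second term is absent. By \eqref{eq:tail},
\begin{equation}\label{eq:moments}
 \E\bigl[|\Xi|^k;\,|\Xi|>m^{2/5}\bigr]\leq Cm^{2(k-4)/5}\qquad(0\leq k\leq3).
\end{equation}
Let $X^{\mathrm s}:=(\Xi^{\mathrm s}_{ij})/\sqrt m$, and define $X^\circ$ in the same way after standardizing $\Xi^{\mathrm s}$. The standardized law is truncated. Since $\Xi^{\mathrm s}$ has mean $O(m^{-6/5})$ and variance $1+O(m^{-4/5})$, we have $\|H^{\mathrm s}-H^\circ\|\leq Cm^{-7/10}=o(\eta_0)$ on the event $\Omega$ for $X^\circ$. On that event, the resolvent identity gives, on $\Gamma$ and for all $x,y$,
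\begin{equation}\label{eq:recenter}
 \|G^{\mathrm s}x\|\asymp\|G^\circ x\|,\qquad
 |G^{\mathrm s}_{xy}-G^\circ_{xy}|\leq Cm^{-7/10}\|G^\circ x\|\,\|G^\circ y\| .
\end{equation}
By Lemma~\ref{lem:apriori}(a), if either $\|D^{\mathrm s}\|_\Gamma$ or $\|D^\circ\|_\Gamma$ is $O_{\Pr}(1)$, then
\[
 \sup_\Gamma|D^{\mathrm s}-D^\circ|=O_{\Pr}(m^{-11/30})=o_{\Pr}(1/K),
\]
and so both are.

For Gaussian entries, $X=X^{\mathrm s}$ with probability tending to one. Thus, by Lemma~\ref{lem:gauss}, both conclusions hold for the Gaussian version of $X^\circ$. Apply Lemma~\ref{lem:compare} with $0\leq\chi\leq1$ and $\chi=1$ on $[0,R^2/4]$, first with $\phi=1$ and then with general $\phi$. Letting $R\to\infty$ proves both conclusions for the general $X^\circ$, and hence for $X^{\mathrm s}$.

It remains to restore the large entries. Put $\omega_{ij}:=2\iota_{ij}|\Xi^{\mathrm l}_{ij}|/\sqrt m\geq|X_{ij}-X^{\mathrm s}_{ij}|$. Let $d_a$ be the sum of these numbers over the row or column $a$, and let $W:=\operatorname{diag}(\sqrt{d_a})$. The matrix $W$ is independent of $X^{\mathrm s}$. Since $|x^\top(H-H^{\mathrm s})x|\leq\|Wx\|^2$ for all real $x$, we can write $H-H^{\mathrm s}=WSW$ with $\|S\|\leq1$.

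Two large entries share a row or column with probability $O(m^3m^{-16/5})=o(1)$, and \eqref{eq:tail} gives $\max_{i,j}|X_{ij}|\xrightarrow{\Pr}0$. Hence $\max_ad_a\xrightarrow{\Pr}0$. By \eqref{eq:moments}, $\E d_a\leq Cm^{-7/10}$, and $\E[d_ad_b]\leq Cm^{-7/5}$ for $a\neq b$. Condition on $X^{\mathrm s}$ within $\Omega\cap\{\|D^{\mathrm s}\|_\Gamma\leq R\}$. By \eqref{eq:recenter}, the bounds \eqref{eq:omega} hold for $G^{\mathrm s}$. Lemma~\ref{lem:apriori} then gives, for $x\in\cV$,
\[
 \E\sum_{a\neq b}d_ad_b\sup_\Gamma|G^{\mathrm s}_{ab}|^2\prec m^{-7/5+4/3}=m^{-1/15},\qquad
 \E\sup_\Gamma\|WG^{\mathrm s}x\|^2\prec m^{-11/30}.
\]
The first bound controls the off-diagonal part of $WG^{\mathrm s}W$, and the diagonal part has norm at most $C\max_ad_a$. So $\sup_\Gamma\|WG^{\mathrm s}W\|\xrightarrow{\Pr}0$. The second bound and the identity
\[
 G-G^{\mathrm s}=G^{\mathrm s}WS(I-WG^{\mathrm s}WS)^{-1}WG^{\mathrm s}
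\]
now give $\sup_\Gamma|D-D^{\mathrm s}|=o_{\Pr}(1/K)$. This proves both conclusions for $X$.
\end{proof}

\subsection{From the edge to all values of \texorpdfstring{$\theta$}{theta}}

Write $z_w:=\lambda+\eta_0w$ and $\hat\fa:=(\sigma_1(X)-\lambda)/\eta_0$, and put
\[
 \delta:=\frac1m+\int_\Gamma|D(z)|\,|dz| .
\]

\begin{lemma}\label{lem:real}
There is a constant $z_*$, depending only on $c$, with the following property. Suppose that $\|D\|_\Gamma\leq R$ and $\hat\fa\leq R$, where $R\geq1$. Then, for large $m$ and for constants $C,w_0$ depending only on $c$ and $R$, the following hold.

\emph{(a)} If $|w|\leq M$ and $w$ has distance at least $1/M$ from $(-\infty,\hat\fa]$, then, for $x,y\in\cV$,
\[
 G_{xy}(z_w)=\Pi_{xy}(\lambda)+O_{M,R}(m^{-1/3}),\qquad G_{xy}'(z_w)=O_{M,R}(m^{1/3}).
\]

\emph{(b)} If $w\geq w_0$ and $z_w\leq z_*$, then $|D(z_w)|+|\ell(z_w)-\ell_0(z_w)|\leq Cm^{-1/3}w^{-\epsilon}$.

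\emph{(c)} We have $\delta\leq Cm^{-1/3}\eta_0^\epsilon$ and $|Q-\gamma|\leq C\delta$. For $z\geq z_*$,
\[
 |\ell(z)-\ell_0(z)-(Q-\gamma)|\leq C\delta/z .
\]
\end{lemma}

\begin{proof}
In (a), the spectral decomposition and Lemma~\ref{lem:apriori}(a) give
\[
 \|G(z_w)x\|\leq C_M\|G(\lambda+\mathrm i\eta_0)x\|=O_{M,R}(m^{1/6}).
\]
This bounds the derivative. Integrate it from a point of $\lambda+\mathrm i[\eta_0,2\eta_0]$ at which $|D|\leq Cm^{-1/3}$, and use \eqref{eq:g-edge}. Conjugation covers the lower half-plane.

Extend $\Gamma$ by the segments from $\lambda+\mathrm i\eta_0$ to $\lambda+(2R+\mathrm i)\eta_0$ and on to $\lambda+2R\eta_0$. On these segments $|D|\leq Cm^{-1/3}$, by (a). Reflecting in both axes produces a closed contour. The function $D$ is analytic outside this contour and vanishes at infinity, and $|D(\bar z)|=|D(-z)|=|D(z)|$. For $w\geq4R$ and $y:=\eta_0w$, Cauchy's formula gives
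\begin{equation}\label{eq:cauchy}
 |D(z_w)|+y|D'(z_w)|\leq\frac{Cm^{-1/3}}w+C_0\int_\Gamma\frac{|D(z)|}{y+\eta}\,|dz|,
\end{equation}
where $C_0$ is absolute. If $z_w\leq z_*$, the integral is at most
\[
 m^{-1/3}R\Bigl(\int_\Gamma\frac{\eta\,(\eta/\eta_0)^{-2\epsilon}}{(y+\eta)^2}\,|dz|\Bigr)^{1/2}\leq Cm^{-1/3}w^{-\epsilon}.
\]
Put $e:=m^{-1/3}w^{-\epsilon}$. In this range, \eqref{eq:param} gives $g_k\asymp1$, $|g_k'|\leq Cy^{-1/2}$ and $|F_0'|\asymp y^{-1/2}$. Hence $F-F_0=O(e)$ and $F'-F_0'=O(e/y)$. The relative error in $F'$ is $O(w^{-1/2})$, which is small for $w\geq w_0$. Thus $1/F'-1/F_0'=O(e)$, and (b) follows.

The bound on $\delta$ is the Cauchy--Schwarz inequality. Choose $z_*$ so large that, by the Neumann series, $zG_{uu}$, $zG_{vv}$, $zF$ and $-z^2F'$ are analytic and within $1/4$ of $1$ for complex $|z|\geq z_*/2$, and likewise for $\Pi$. Put $k_1:=u^\top Xv$ and $k_\pm:=(\|X^\top u\|^2\pm\|Xv\|^2)/2$. Then
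\[
 zF=1+\frac{k_1}z+\frac{k_+}{z^2}+O(z^{-3}),\qquad
 \sqrt{G_{uu}/G_{vv}}=1+\frac{k_-}{z^2}+O(z^{-4}).
\]
On substitution, the terms of orders $z^2$ and $z$ in $\ell$ cancel. So $\ell$ is analytic at infinity, with value $k_+-k_--k_1^2=Q$. In the same way, $\ell_0$ is analytic there, with value $\gamma$. Cauchy's formula gives $|D|+|D'|\leq C\delta$ on $|z|=z_*$, and hence $|\ell-\ell_0|\leq C\delta$ on that circle. The maximum principle and Schwarz's lemma, in the variable $1/z$, prove (c).
\end{proof}

Put $x_*:=\gamma^{1/8}u+\gamma^{-1/8}v$ and $\kappa:=\lambda^{2/3}\gamma^{-7/12}$, and define
\[
 \cG_m(w):=\kappa^{-1}m^{1/3}\bigl\{G_{x_*x_*}(z_w)-2\gamma^{-1/4}\bigr\}.
\]
By \eqref{eq:g-edge}, for fixed $w\notin(-\infty,0]$,
\begin{equation}\label{eq:Gm}
 \cG_m(w)=-\sqrt w+\kappa^{-1}m^{1/3}(G-\Pi)_{x_*x_*}(z_w)+o(1).
\end{equation}

\begin{lemma}\label{lem:edge}
The limit \eqref{eq:airy-green} exists almost surely. As $w\to\infty$, the quantity $\cG(w)+\sqrt w$ is almost surely $O(w^{-\epsilon})$, and it is $O_{\Pr}(w^{-1/4})$.

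Under \eqref{eq:tail}, every subsequence has a further subsequence along which the matrices and $\cG$ can be coupled so that the following hold almost surely. The norms $\|D\|_\Gamma$ are bounded, $\hat\fa\to\fa_1$, and, locally uniformly in $w>\fa_1$,
\begin{equation}\label{eq:window}
 \begin{aligned}
 m^{1/3}\bigl(F(z_w)^{-2}-\sqrt\gamma\bigr)&\to s_c(w):=-c^{1/6}(1+\sqrt c)^{2/3}\cG(w),\\
 m^{1/3}\bigl(\ell(z_w)-\sqrt\gamma\bigr)&\to h_c(w).
 \end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The variables $\|D\|_\Gamma$ and $\hat\fa$ are tight by Lemmas~\ref{lem:general} and~\ref{lem:known}(a). By Lemma~\ref{lem:real}(a) and Montel's theorem, $\cG_m$ is tight as an analytic function on the upper half-plane. Pass to a subsequence and use Skorokhod's theorem to make these three objects converge almost surely. Draw the matrices from their conditional laws. Write $\fa_\infty$ and $\cG_\infty$ for the limits of $\hat\fa$ and $\cG_m$. Lemma~\ref{lem:real}(a) and Vitali's theorem extend the locally uniform convergence to $\mathbb C\setminus(-\infty,\fa_\infty]$. By Lemma~\ref{lem:real}(b) and \eqref{eq:Gm},
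\begin{equation}\label{eq:Ginfty}
 \cG_\infty(w)=-\sqrt w+O(w^{-\epsilon})\qquad(w\to\infty).
\end{equation}

Suppose first that the entries are Gaussian. Up to a real constant, $\cG_m$ is the Cauchy transform of a positive measure. Its $k$-th atom from the right lies at $(\sigma_k(X)-\lambda)/\eta_0$ and has mass
\[
 m\gamma^{3/4}\lambda^{-1}\bigl(\gamma^{1/8}u^\top u_{(k)}+\gamma^{-1/8}v^\top v_{(k)}\bigr)^2,
\]
where $u_{(k)},v_{(k)}$ are the singular vectors of $X$. These may be taken to be independent Haar frames, independent of the singular values. The positions and masses therefore converge jointly to $(\fa_k,\xi_k^2)_{k\geq1}$, and we include them in the coupling. Locally uniform convergence of such transforms implies vague convergence of their measures. The Nevanlinna representation thus reads
\[
 \cG_\infty(w)-\cG_\infty(T)=\beta_0(T-w)+\sum_{k}\xi_k^2\Bigl(\frac1{w-\fa_k}-\frac1{T-\fa_k}\Bigr)
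\]
for some $\beta_0\geq0$. By \eqref{eq:Ginfty}, $\beta_0=0$. Letting $T\to\infty$ shows that \eqref{eq:airy-green} exists and equals $\cG_\infty$. By Lemma~\ref{lem:gauss}, the integral in \eqref{eq:cauchy} has expectation at most $Cm^{-1/3}w^{-1/4}$ when $\eta_0w\leq1$. Together with \eqref{eq:Gm}, this proves $\cG(w)+\sqrt w=O_{\Pr}(w^{-1/4})$.

For general entries, Lemma~\ref{lem:general} and \eqref{eq:Gm} show that $\cG_\infty$ and $\cG$ have the same finite-dimensional distributions on $\mathrm i[1,\infty)$. By analyticity they have the same law, and we identify them. The largest pole $\fa_1$ of this function is at most $\fa_\infty$. These two variables have the same law by Lemma~\ref{lem:known}(a), so they are equal almost surely.

Finally,
\[
 \tfrac12G_{x_*x_*}-F=\tfrac12\bigl(\gamma^{1/8}\sqrt{G_{uu}}-\gamma^{-1/8}\sqrt{G_{vv}}\bigr)^2 .
\]
By Lemma~\ref{lem:real}(a), the right side is $O(m^{-2/3})$ and its derivative is $O(1)$, locally uniformly in $w>\fa_1$. Hence
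\begin{align*}
 F(z_w)&=\gamma^{-1/4}+\tfrac12\kappa m^{-1/3}\cG_m(w)+O(m^{-2/3}),\\
 F'(z_w)&=\lambda^{1/3}\gamma^{-5/12}m^{1/3}\cG_m'(w)+O(1).
\end{align*}
Since $\sqrt{G_{uu}/G_{vv}}\to c^{-1/4}$ and $\cG'<0$, this proves \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of parts (i)--(iii) of Theorem~\ref{thm:main}]
It suffices to argue along the subsequences of Lemma~\ref{lem:edge}, in the coupling given there. Lemma~\ref{lem:real} then applies for all large $m$, with a random $R$. Put $\theta_w:=1/F(z_w)$.

Suppose that $c\leq1$. Apply Lemma~\ref{lem:real}(b) at a fixed $w$ and let $m\to\infty$. By \eqref{eq:l0} and \eqref{eq:window},
\begin{equation}\label{eq:h-infty}
 h_c(w)=c^{1/6}(1+\sqrt c)^{-1/3}(\sqrt c-1)\sqrt w+O(w^{-\epsilon})\qquad(w\to\infty).
\end{equation}
Also $h_c(w)\leq s_c(w)\to-\infty$ as $w\downarrow\fa_1$. Hence $\Lambda_c$ is finite and $\Lambda_1\geq0$.

Fix $\fa_1<w_1<w_2$ with $w_2\geq w_0$. For $\theta\leq\theta_{w_1}$ we have $\cL(\theta)\leq\theta_{w_1}^2$. The sizes between $\theta_{w_1}$ and $\theta_{w_2}$ are covered by Lemma~\ref{lem:formula} and \eqref{eq:window}. Taking $w_1$ close to $\fa_1$, we obtain
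\[
 m^{1/3}\Bigl(\sup_{\theta\leq\theta_{w_2}}\cL(\theta)-\sqrt\gamma\Bigr)\to\sup_{\fa_1<w\leq w_2}h_c(w).
\]
For the remaining sizes, parts (b) and (c) of Lemma~\ref{lem:real} and the monotonicity of $\ell_0$ give
\[
 \sup_{\theta\geq\theta_{w_2}}\cL(\theta)=\cL(\theta_{w_2})\vee\gamma+O(m^{-1/3}w_2^{-\epsilon}).
\]
Letting $m\to\infty$ and then $w_2\to\infty$ yields
\[
 \cL^*=\max\bigl\{\sqrt\gamma+m^{-1/3}\Lambda_c,\;\gamma\bigr\}+o(m^{-1/3}).
\]
This proves (i). It also proves (ii), because there $m^{1/3}(\gamma-\sqrt\gamma)\to\tau/2$.

Now suppose that $\gamma>1$. Since $z^2\geq\gamma+\vartheta^2$, we have $\ell_0(z)\leq\gamma-\gamma(\gamma-1)/z^2$. Also, $\ell_0$ increases from $\sqrt\gamma$, and $\theta_{w_0}^2\leq\sqrt\gamma+Cm^{-1/3}$. Lemma~\ref{lem:real} therefore gives
\begin{equation}\label{eq:tall}
 \begin{aligned}
 \cL(\theta)&\leq\gamma-\gamma(\gamma-1)z_*^{-2}+Cm^{-1/3}&&\text{for }\theta\leq1/F(z_*),\\
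 \ell(z)&\leq Q-\gamma(\gamma-1)z^{-2}+C\delta/z&&\text{for }z\geq z_*.
 \end{aligned}
\end{equation}
If $c>1$, the first bound is eventually less than $Q$, and the second is at most $Q+C\delta^2$. Since $\ell(\infty)=Q$, we get $0\leq\cL^*-Q\leq C\delta^2=o(m^{-2/3})$.

Put $Y_i:=\sum_jv_jZ_{ij}$. Since $\E(u^\top Xv)^2=1/m$,
\[
 Q-\gamma=\frac1m\sum_i(Y_i^2-1)+O_{\Pr}(1/m).
\]
If $\E\Xi^4<\infty$, then $\operatorname{Var}(Y_i^2)=2+(\E\Xi^4-3)\sum_jv_j^4$. Split $\Xi$ into a bounded centered part and a centered part of small $L^4$ norm. The corresponding parts of $Y_i$ have uniformly bounded sixth moment and uniformly small fourth moment. So the variables $Y_i^4$ are uniformly integrable, and Lindeberg's theorem gives the normal limit.

If $\E\Xi^4=\infty$ and $v=e_1$, let $\zeta$ be the difference of two independent copies of $\Xi^2$. Esseen's inequality \cite{Esseen} states that
\[
 \sup_b\Pr\Bigl\{\Bigl|\sum_iY_i^2-b\Bigr|\leq L\Bigr\}\leq\frac{CL}{\sqrt{N\,\E[\zeta^2\wedge L^2]}} .
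\]
Since $\E\zeta^2=\infty$, the right side tends to zero when $L$ is any fixed multiple of $\sqrt m$. This completes (iii).
\end{proof}

\subsection{Properties of the limit}

\begin{proof}[Proof of the remaining statements in Theorem~\ref{thm:main}]
Finiteness was proved above. Put
\[
 \cG^{[k]}(w):=\cG(w)-\sum_{j\leq k}\frac{\xi_j^2}{w-\fa_j}.
\]
By \eqref{eq:airy-green}, this function does not depend on $\xi_1,\ldots,\xi_k$. It is analytic and decreasing on $(\fa_{k+1},\infty)$.

We first show that $\Lambda_c$ is unbounded. For $T>\fa_1$,
\[
 \sum_{j\geq2}\frac{\xi_j^2}{\fa_1-\fa_j}\geq\cG^{[1]}(\fa_1)-\cG^{[1]}(T),
\]
and the right side tends to infinity with $T$. Hence $\cG^{[k]}(\fa_1)\to-\infty$ almost surely. Given $M$, choose $k$ with $\Pr\{\cG^{[k]}(\fa_1)<-M\}>0$. For any $y>0$, the independent event that $y^{3/2}\leq\xi_j^2\leq2y^{3/2}$ for all $j\leq k$ has positive probability. On both events, at $w=\fa_1+y$,
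\[
 -\cG(w)\geq M-2k\sqrt y,\qquad|\cG'(w)|^{-1}\leq\sqrt y .
\]
Taking $M$ large and then $y$ small proves the claim.

Next we show that $\Lambda_1>0$. If $h_1\leq0$ everywhere, then $2\cG\cG'\leq1$, so $\cG(w)^2-w$ is nonincreasing. This implies the event
\[
 \mathcal B:=\Bigl\{\liminf_{w\to\infty}w^{1/4}\bigl(\cG(w)+\sqrt w\bigr)\geq0\Bigr\}.
\]
Write $w^{1/4}(\cG(w)+\sqrt w)=V_w+B_w$, where
\[
 V_w:=w^{1/4}\sum_{j\leq w^{3/2}}\frac{\xi_j^2-1}{w-\fa_j}.
\]
Neither $B_w$ nor $\mathcal B$ depends on the variables $\xi_j$ in this sum. Almost surely, all the denominators lie in $[w/2,4w]$ for large $w$. Given the Airy process, the variance of $V_w$ then lies in $[1/10,10]$, and Lyapunov's central limit theorem applies. In particular, $V_w$ is tight, and so is $B_w$ by Lemma~\ref{lem:edge}. For each $M$ there is $p_M>0$ such that
\[
 \Pr\{\mathcal B,\ V_w+B_w<-1\}\geq\Pr\{\mathcal B,\ B_w\leq M,\ V_w<-M-1\}\geq p_M\Pr\{\mathcal B,\ B_w\leq M\}-o(1).
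\]
The left side tends to zero by the definition of $\mathcal B$. Thus $\Pr(\mathcal B)\leq\limsup_w\Pr\{B_w>M\}$, and letting $M\to\infty$ gives $\Pr(\mathcal B)=0$.

It remains to exclude atoms. By \eqref{eq:h-infty} and the preceding step, the supremum defining $\Lambda_c$ is almost surely attained. Condition on everything except $t:=\xi_1^2$. Put $y:=w-\fa_1$, $r:=-(\cG^{[1]})'$ and $\lambda_c:=1+\sqrt c$. Up to a positive constant factor, $h_c(w)$ equals
\[
 h(w,t):=-\cG^{[1]}(w)-\frac ty-\frac1{\lambda_c\,(t/y^2+r(w))}.
\]
Fix $x$, and let $\mathcal T$ be the set of $t>0$ for which $h(\cdot,t)$ attains a maximum equal to $x$. All but countably many points of $\mathcal T$ are limits of $\mathcal T$ from both sides. Let $t$ be such a point, with maximizer $w$. Then $h(w,t')\leq x=h(w,t)$ for all $t'\in\mathcal T$, so $\partial_th(w,t)=0$. This gives
\[
 \frac t{y^2}+r(w)=(\lambda_cy)^{-1/2},\qquad x=-\cG^{[1]}(w)+y\,r(w)-2\sqrt{y/\lambda_c}.
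\]
The right side of the second equation is analytic on $(\fa_1,\infty)$. It is not constant, because only its last term is singular at $\fa_1$. So there are only countably many possible $w$, and each determines $t$ through the first equation. Hence $\mathcal T$ is countable. Since $\xi_1^2$ has a density, $\Lambda_c$ has no atoms.
\end{proof}

\subsection{Gaussian noise and arbitrary estimators}

We now return to the original scale. For $\boldsymbol a\in\R^N$, $\boldsymbol b\in\R^m$ and $\sigma>0$, an \emph{estimator} $\tilde u$ is a unit vector that is a Borel function of $\boldsymbol a\boldsymbol b^\top+\sigma Z$. It may depend on $\sigma$. Its error is
\[
 \mathcal E(\tilde u):=\sigma^{-2}\bigl\|(I-\tilde u\tilde u^\top)\boldsymbol a\boldsymbol b^\top\bigr\|_{\mathrm F}^2 .
\]

\begin{theorem}\label{thm:gaussian}
Let $Z$ have independent standard normal entries, and let $m\to\infty$ with $N/m$ in a compact subset of $(0,\infty)$. For a deterministic sequence $t_m\geq0$, the following are equivalent.
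\begin{enumerate}
\item[(a)] The leading left singular vector satisfies $\sup_{\boldsymbol a,\boldsymbol b}\Pr\{\mathcal E(\hat u)>t_m\}\to0$.
\item[(b)] Some sequence of estimators satisfies $\sup_{\boldsymbol a,\boldsymbol b}\Pr\{\mathcal E(\tilde u)>t_m\}\to0$.
\item[(c)] $(t_m-N)/m^{1/2}\to\infty$ and $(t_m-\sqrt{Nm})/m^{2/3}\to\infty$.
\end{enumerate}
\end{theorem}

The Gaussian corollary in \cite{Vianna} gives (a) for $t_m=(1+\varepsilon)(N\vee\sqrt{Nm})$ with fixed $\varepsilon>0$. By the theorem, when $N\leq m$ one may replace $\varepsilon$ by $\varepsilon_m$ exactly when $m^{1/3}\varepsilon_m\to\infty$. When $N/m\to c>1$, the exact requirement is $m^{1/2}\varepsilon_m\to\infty$. Changing the estimator relaxes neither requirement.

\begin{proof}
By passing to subsequences, we may assume that $\gamma\to c$. Writing $\boldsymbol a\boldsymbol b^\top=\sigma\sqrt m\,\theta uv^\top$ gives $\mathcal E(\tilde u)=m\theta^2[1-(u^\top\tilde u)^2]$.

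To see that (c) implies (a), it is enough to prove that, for all deterministic sequences of directions,
\begin{equation}\label{eq:gauss-upper}
 \cL^*\leq\max\bigl\{\sqrt\gamma+O_{\Pr}(m^{-1/3}),\;\gamma+O_{\Pr}(m^{-1/2})\bigr\}.
\end{equation}
The hypotheses of Lemma~\ref{lem:real} hold with probability close to one when $R$ is large. They imply $\cL^*\leq\gamma\vee\sqrt\gamma+Cm^{-1/3}$, which suffices when $\gamma\leq1+Mm^{-1/3}$ for a constant $M$. If $\gamma>1+Mm^{-1/3}$ and $M$ is large in terms of $R$, then \eqref{eq:tall} gives $\cL^*\leq\gamma+C\delta$. Lemma~\ref{lem:gauss} gives $\E\delta\leq Cm^{-1/2}$, and \eqref{eq:gauss-upper} follows.

Clearly (a) implies (b). Suppose that (c) fails. Along a subsequence, for some constant $M$, either $t_m\leq N+Mm^{1/2}$ or $t_m\leq\sqrt{Nm}+Mm^{2/3}$. In each case we bound the supremum in (b) from below by averaging over signals.

In the first case, let $v=e_1$, let $u$ be uniform on the sphere, and put $\mu:=\theta\sqrt m$. The first column of the data, divided by $\sigma$, is $y=\mu u+Ze_1$. The posterior density of $u$ is proportional to $\exp(\mu y^\top u)$. Put $\bar y:=y/\|y\|$. For large $\mu$, the event $\mathcal E(\tilde u)\leq t_m$ places $u$ in one of two small opposite caps. One of them lies in $\{u:u^\top\bar y\leq1/2\}$. The other has no more posterior mass than the cap of equal radius centered at $\bar y$. Hence
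\[
 \Pr\{\mathcal E(\tilde u)\leq t_m\}\leq\Pr\{u^\top\bar y\leq1/2\}+\Pr\bigl\{\mu^2[1-(u^\top\bar y)^2]\leq t_m\bigr\}.
\]
As $\mu\to\infty$ with the dimensions fixed, the right side tends to $\Pr\{\chi^2_{N-1}\leq t_m\}$. This stays bounded away from one, so (b) fails.

In the second case, let $u$ and $v$ be independent and uniform on their spheres. Take $\theta^2=\sqrt\gamma+sm^{-1/3}$, where $s$ is a large constant. Below, only constants with subscript $s$ depend on $s$, and $m$ is large in terms of $s$. Let $\mu_1\geq\cdots\geq\mu_N$ be the eigenvalues of $AA^\top$, where $A=A(\theta)$. Let $U_k$ and $\widetilde U_k$ be the coordinates of $u$ and $\tilde u$ in a corresponding eigenbasis.

By rotation invariance, the earlier lemmas apply to these random directions. Lemma~\ref{lem:formula} and \eqref{eq:window} show that $U_1^2=O_{\Pr}(m^{-1/3})$ and that
\[
 \frac{\sigma_1(A)-\sigma_1(X)}{\eta_0}\Rightarrow s_c^{-1}(s)-\fa_1 .
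\]
This limit tends to infinity with $s$. Also, $\sigma_3(X)\leq\sigma_2(A)\leq\sigma_1(X)$. By Lemma~\ref{lem:known}(a), for each large $s$ there is $C_s$ such that, with probability at least $3/4$, we have $U_1^2\leq C_sm^{-1/3}$ and the event
\[
 \mathcal A:=\bigl\{\mu_1\leq2\lambda^2,\ \ m^{-2/3}\leq\mu_1-\mu_2\leq C_sm^{-2/3}\bigr\}
\]
occurs.

Integrating the likelihood over $v$ shows that the posterior density of $u$ is proportional to $f(\sum_k\mu_kU_k^2)$, where $f(x):=\E\exp(m\theta\sqrt x\,v_1)$. With $\rho:=m\theta\sqrt x$ and modified Bessel functions $I_\nu$,
\[
 (\log f)'(x)=\frac{m\theta}{2\sqrt x}\,\frac{I_{m/2}(\rho)}{I_{m/2-1}(\rho)} .
\]
The recurrence $I_{\nu-1}-I_{\nu+1}=(2\nu/\rho)I_\nu$ and the bounds $0\leq I_{\nu+1}\leq I_\nu$ place the last ratio between $\rho/(m+\rho)$ and $\rho/m$. Thus $(\log f)'\asymp m$ on $[0,2\lambda^2]$.

Fix $k\geq2$. Condition on $A$ within $\mathcal A$, and on all coordinates except $(U_1,U_k)=r(\cos\varphi,\sin\varphi)$. The angle $\varphi$ has density proportional to $\exp\{-\Theta(\sin^2\varphi)\}$, where
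\begin{equation}\label{eq:angle}
 \Theta(0)=0,\qquad\Theta'\asymp b_k:=m(\mu_1-\mu_k)r^2 .
\end{equation}
This density is $\exp\{-b_k\sin^2\varphi/C\}$ times a decreasing function of $\sin^2\varphi$. So the conditional mean of $\sin^2\varphi$ is at most $C/b_k$. Therefore, on $\mathcal A$,
\[
 \E[U_k^2\mid A]\leq\frac C{m(\mu_1-\mu_k)}\leq Cm^{-1/3}\qquad(k\geq2).
\]
The posterior is invariant under a change of sign of any coordinate. Consequently, on $\mathcal A$,
\[
 \E\Bigl[\Bigl(\sum_{k\geq3}\widetilde U_kU_k\Bigr)^2\Bigm|A\Bigr]=\sum_{k\geq3}\widetilde U_k^2\,\E[U_k^2\mid A]\leq Cm^{-1/3}.
\]
By Markov's inequality, with probability at least $1/2$, the event $\mathcal A$ occurs together with
\[
 U_1^2+U_2^2\leq C_s'm^{-1/3},\qquad\Bigl|\sum_{k\geq3}\widetilde U_kU_k\Bigr|\leq C_1m^{-1/6}.
\]

This event is determined by $A$ and $U_3,\ldots,U_N$, and on it $b_2\leq C_sC_s'$. By \eqref{eq:angle}, the angle of $(U_1,U_2)$ then has a conditional density bounded below by a positive number depending only on $s$ and $c$. So $|\widetilde U_1U_1+\widetilde U_2U_2|\leq m^{-1/6}$ with conditional probability at least some $p_s>0$. Hence, with probability at least $p_s/2$,
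\[
 \mathcal E(\tilde u)\geq m\theta^2\bigl[1-(C_1+1)^2m^{-1/3}\bigr]\geq\sqrt{Nm}+(s-C_2)m^{2/3}.
\]
Since $C_2$ does not depend on $s$, we may take $s>C_2+M$. Then (b) fails.
\end{proof}

\section*{Statements and Declarations}

\noindent\textbf{Data Availability.} This work is theoretical and uses no data.

\end{document}
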